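# Sequential Integer Minimum Cost Flow with Subpolynomial Expected Rerouting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the single-sink minimum cost flow problem in a directed network with nonnegative costs and integer capacities of total at most $m$. Units of supply arrive one at a time, and after each arrival all supply must be routed by an integer flow within the capacities. Every change of an arc flow is charged at the cost of the arc. A deterministic method can be forced to pay $\Omega(m)$ times the optimal cost of the final problem. We give a randomized method that pays $m^{o(1)}/\delta$ times that cost in expectation, for any feasible arrival sequence fixed in advance and any $\delta\in(0,1]$. Its flow is within a factor $1+\delta$ of optimal at all times. Earlier guarantees for general networks required the capacities to be enlarged. The proof rests on an inequality between prices, which bounds the cost of repairing a flow by the increase of a potential that does not depend on that particular flow.

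## 1. INTRODUCTION

Consider a directed graph with node set $\mathcal N\cup\{0\}$ and arc set $\mathcal A$, where node $0$ is the sink. Each arc $e$ has a real cost $a_e\ge 0$ and a positive integer capacity $c_e$. For a supply vector $s\ge0$, the problem is

$$\text{minimize}\quad \sum_{e\in\mathcal A}a_ex_e \tag{LNF}$$

subject to

$$\sum_{e\text{ leaving }i}x_e-\sum_{e\text{ entering }i}x_e=s_i,\qquad \forall\, i\in\mathcal N,\tag{1}$$

$$0\le x_e\le c_e,\qquad\forall\, e\in\mathcal A.\tag{2}$$

Several demand nodes are modeled by capacitated arcs into $0$. A vector satisfying (2) is a *flow*, and a vector satisfying (1) *routes* $s$. We call $s$ *feasible* if some flow routes it, and we denote the optimal cost by $\mathrm{OPT}(s)$. We write $\|x\|=\sum_e a_e|x_e|$ and $|s|=\sum_i s_i$. Throughout, $m\ge16$ is a known integer upper bound on $\sum_e c_e$. If the total supply is known to be at most $T$, the capacities may first be truncated at $T$.

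Suppose that the supply arrives one unit at a time, giving feasible vectors $0=s^0\le s^1\le\dots\le s^T$. After arrival $t$, without knowing the later arrivals, we must produce an integer flow $x^t$ that routes $s^t$. With $x^0=0$, the *rerouting cost* is

$$R=\sum_{t=1}^T\|x^t-x^{t-1}\|.$$

For a method that performs one augmentation per unit, $R$ is the total length of its augmenting paths, each arc being counted at its cost in either direction. With knowledge of the whole sequence one can achieve $R=\mathrm{OPT}(s^T)$.

The auction/sequential shortest path algorithm of Bertsekas [Ber92] builds a flow by successive augmentations. It perturbs the reduced costs by $\epsilon$ and carries prices from one path to the next. The experiments in [Ber92] identify long augmenting paths as a main source of difficulty. This raises the question of how long the paths must be when the method does not choose the order of the supplies.

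No deterministic rule keeps them short, as the example of [KaP93], [KMV94] shows. Join a hub to $n$ nodes by arcs of cost 1, and join these nodes to the sink by arcs of cost 0. All capacities are 1, so $m=2n$. The first unit arrives at the hub, and each of the next $n-1$ units arrives at the node through which the first is currently routed. Then $R=m-1$, while the optimal cost is 1. If instead $n-1$ of the nodes receive their units in uniformly random order, every method has $E[R]=\Omega(\log m)$.

In this paper we show that randomization removes the polynomial loss in every network. For any $\delta\in(0,1]$, our algorithm maintains integer flows with $\|x^t\|\le(1+\delta)\mathrm{OPT}(s^t)$ for all $t$. If the arrival sequence does not depend on the algorithm's random choices, then

$$E[R]\le \frac1\delta\,\exp\Big(O\big((\log m)^{2/3}(\log\log m)^{1/3}\big)\Big)\,\mathrm{OPT}(s^T).\tag{3}$$

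This is Proposition 8. We do not obtain a polylogarithmic factor.

The rerouting problem was introduced by Gupta, Kumar, and Stein [GKS14], who obtained a constant factor with the capacities enlarged by a factor $2+\eta$. Krishnaswamy, Li, and Suriyanarayana [KLS23] obtained a factor $O(1/\eta)$ for fractional flows with the capacities enlarged by $1+\eta$. With exact capacities, a factor $O(\log^2 m)$ is known for assignment problems with unit costs [BHR19] and, using randomization, with metric costs [BBG14]. For integer flows in general networks we know of no earlier bound better than the factor $O(T)$ obtained by reoptimizing after each arrival. Another line of work bounds the *number* of reassignments in metric matching [GKS20], [MeN20], [DRS26]. Such bounds do not control $R$: the example above has only one reassignment per arrival.

Section 2 proves the price inequality. Section 3 solves an easier problem, in which an arc is paid for only once. Section 4 uses that solution to control $R$, and then adds an $\epsilon$-perturbation of the reduced costs to keep the flow nearly optimal. Section 5 gives variations, including one that performs a single augmentation per arrival.

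## 2. PRICES AND THE COST OF REPAIR

We use linear programming duality, integrality of optimal flows, and *conformal decomposition* (see e.g. [Roc84]). The last says that any arc vector is a nonnegative combination of simple paths and cycles that traverse an arc forward only if its entry is positive, and backward only if its entry is negative. The paths lead from nodes of positive net outflow to nodes of negative net outflow. In particular, if $0\le s\le s'$ and $s'$ is feasible, then $s$ is feasible and $\mathrm{OPT}(s)\le\mathrm{OPT}(s')$.

Until Proposition 8 we assume that the network is *normalized*: it has at most $m$ arcs, possibly parallel, all capacities are 1, and all costs lie in $\{0,1,\dots,m\}$. Isolated nodes are ignored. We set

$$L=\lceil4\log_2m\rceil,\qquad \mathcal D=\{2^k\mid k=-L,\dots,L-1\}.$$

For $H\subseteq\mathcal A$, we denote by $1_H$ its indicator vector and by $a(H)$ its total cost. Price vectors have $p_0=0$. For $e=(i,j)$ we write $\tau_e(p)=p_i-p_j$.

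**Penalized Problems**

Let $0\le w^-\le w\le 1$ be arc vectors. The distance of a flow from the box $[w^-,w]$ is

$$\varphi(x)=\sum_e\varphi_e(x_e),\qquad \varphi_e(x_e)=a_e(x_e-w_e)^++a_e(w_e^--x_e)^+ .$$

We allow flow to be abandoned at any node for a penalty $D>0$ per unit, and define

$$G_D(b)=\min\{\varphi(x)+D|q|\ \mid\ q\ge0,\ x\text{ is a flow routing }b-q\}.\tag{4}$$

By duality,

$$G_D(b)=\max_{p\le D}\{p\cdot b-\Phi(p)\},\qquad \Phi(p)=\sum_e\max_{0\le x_e\le1}\{\tau_e(p)x_e-\varphi_e(x_e)\}.\tag{5}$$

Evaluating the inner maximum gives $\Phi(p)=\Phi_0(p)+\sum_e\psi_e(\tau_e(p))$, where

$$\Phi_0(p)=\sum_e(\tau_e(p)-a_e)^+,\qquad \psi_e(\tau)=w_e\min\{\tau^+,a_e\}-w_e^-\min\{(-\tau)^+,a_e\}.$$

Each $\psi_e$ is nondecreasing, and any two of its values differ by at most $2a_ew_e$.

We write $V_D$ for $G_D$ in the case $w^-=w=0$, where $\varphi$ is the original cost and $\Phi=\Phi_0$. For $b\ge0$, replacing $p$ by $p^+$ does not decrease $p\cdot b-\Phi_0(p)$, so the prices for $V_D(b)$ may be restricted to $0\le p\le D$. Thus $V_D$ is convex and nondecreasing on nonnegative vectors. For feasible $s$ and $z\ge 0$,

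$$0\le V_D(s+z)\le \mathrm{OPT}(s)+D|z|.\tag{6}$$

For a feasible $b$ we also have

$$G_{2^L}(b)=\min\{\varphi(x)\mid x\text{ is a flow routing }b\}.\tag{7}$$

Indeed, let $(x,q)$ be admissible in (4) and let the flow $x^*$ route $b$. Adding to $x$ the paths of a conformal decomposition of $x^*-x$ gives a flow that routes $b$. This raises $\varphi$ by at most $m^2|q|\le2^L|q|$.

**The Price Inequality**

To an arc vector $w\ge0$ we associate an artificial supply vector $z_D(w)$, given by

$$z_D(w)_j=\frac{8L}{D}\sum_{e\text{ entering }j}a_ew_e,\qquad j\in\mathcal N.$$

Note that $D|z_D(w)|\le8L\|w\|$. These supplies appear only in the analysis.

**Proposition 1:** Suppose that $b\ge 0$ is routed by a flow in the box $[w^-,w]$. Let $s\ge b$, $d\ge0$, and $z\ge z_D(w)$. Then

$$G_{2D}(b+d)-G_D(b+d)\le2\big[V_D(s+z+d)-V_D(s+z)\big]+4/m^2 .$$

**Proof:** Let $\hat x$ be a flow in the box that routes $b$, and let $(x,q)$ be optimal for $G_D(b+d)$. We may assume that $q\le d$. To see this, decompose $x-\hat x$, which routes $d-q$, and remove from $x$ all paths that do not end at the sink. Each $x_e$ moves toward $\hat x_e$, so $\varphi$ does not increase. The new vector of abandoned flow lies between $0$ and $d$, and its sum is at most $|q|$.

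Since $G_{2D}(b+d)\le G_D(b+d)+D|q|$, it suffices to bound $D|q|$. Let $f$ be an optimal price vector for $G_D(b+d)$. By complementary slackness, $f_i=D$ whenever $q_i>0$, and $x$ attains the maxima that define $\Phi(f)$. Hence, for every $g$ with $g_0=0$,

$$\Phi(f)-\Phi(f-g)\le g\cdot(b+d-q).\tag{8}$$

Let $p$, with $0\le p\le D$, be optimal for $V_D(s+z)$. For $h\in[0,D/2]$ put

$$g=(f-h-p)^+,\qquad v(h)=\sum_{e=(i,j):\ f_j-p_j>h}a_ew_e .$$

Then $g_0=0$ and $p+g\le D$. Subtracting $h$ at all nodes, including the sink, we have $\max\{p,f-h\}=p+g$ and $\min\{p,f-h\}=f-h-g$. A convex function of $p_i-p_j$ is submodular in $p$ and is unaffected by a common shift. Therefore

$$\Phi_0(p+g)-\Phi_0(p)\le\Phi_0(f)-\Phi_0(f-g).\tag{9}$$

If $e=(i,j)$ and $g_j=0$, then $\psi_e(\tau_e(f-g))\le\psi_e(\tau_e(f))$. For any other arc, the left side exceeds the right by at most $2a_ew_e$. Combining this with (8) and (9), we obtain

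$$\Phi_0(p+g)-\Phi_0(p)\le g\cdot(b+d-q)+2v(h).$$

Now use $p+g$ as a price vector for $V_D(s+z+d)$. Since $s\ge b$, $d\ge q$, and $p+g\ge f-h$,

$$\begin{aligned}V_D(s+z+d)-V_D(s+z)&\ge p\cdot d+g\cdot(s+z+d)-g\cdot(b+d-q)-2v(h)\\&\ge(p+g)\cdot q+g\cdot z-2v(h)\\&\ge \tfrac12D|q|+g\cdot z-2v(h).\end{aligned}$$

We choose $h$ by region growing [LeR99]. With $\Delta=D/(2L)$, the hypothesis on $z$ gives $g\cdot z\ge4v(h+\Delta)$. If $v(h)\le2v(h+\Delta)$ for some $h\in\{0,\Delta,\dots,(L-1)\Delta\}$, then $g\cdot z-2v(h)\ge0$ for that $h$. Otherwise $v(D/2)\le2^{-L}v(0)\le m^{-2}$, and we take $h=D/2$. In both cases the result follows. **Q.E.D.**

Summing over the penalties gives the next proposition. It is a weighted counterpart of the result of [BHR19], where augmenting path lengths are bounded regardless of which matching is held at each step. Let $\mathrm{dist}(x,s)$ be the minimum of $\|x'-x\|$ over flows $x'$ routing $s$.

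**Proposition 2:** Let $0=s^0\le\dots\le s^\gamma$ be feasible integer supply vectors, with $\gamma\le m$. For $k<\gamma$, let $x^k$ be any flow that routes $s^k$ and is supported on a set $H$. Then

$$\sum_{k=0}^{\gamma-1}\mathrm{dist}(x^k,s^{k+1})=O(L^2)\big(\mathrm{OPT}(s^\gamma)+a(H)\big).$$

**Proof:** Apply Proposition 1 with $w^-=w=x^k$, $b=s=s^k$, $d=s^{k+1}-s^k$, and $z=z_D(1_H)$, and sum over $D\in\mathcal D$. By (7) and the bound $G_{2^{-L}}(s^{k+1})\le2^{-L}|d|$,

$$\mathrm{dist}(x^k,s^{k+1})\le2^{-L}|d|+\sum_{D\in\mathcal D}\Big(2V_D\big(s^{k+1}+z_D(1_H)\big)-2V_D\big(s^k+z_D(1_H)\big)+4/m^2\Big).$$

The sum over $k$ telescopes. By (6), it is at most $4L\big(\mathrm{OPT}(s^\gamma)+8L\,a(H)\big)+O(1)$. The integer $\mathrm{OPT}(s^\gamma)+a(H)$ absorbs the last term unless it is zero, in which case all the distances are zero. **Q.E.D.**

## 3. THE RESERVATION ALGORITHM

In the *reservation problem*, feasible integer supply vectors $s^1\le\dots\le s^K$ are revealed in $K$ rounds. A round may bring many units. We must maintain a growing set of *reserved* arcs that supports a flow routing the current supply, and we pay for each reserved arc once. Arcs of cost zero are reserved from the start.

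**Fractional Reservation**

The fractional version yields to the multiplicative updates of [AAA06], [BuN09].

**Proposition 3:** A deterministic online algorithm maintains a nondecreasing vector $X\in[0,1]^{\mathcal A}$, equal to 1 on arcs of cost zero, such that some flow $x\le X$ routes the current supply. At the end, $\|X\|\le1+L\cdot\mathrm{OPT}(s^K)$.

**Proof:** Start with $X_e=m^{-2}$ on the arcs of positive cost. If the current supply cannot be routed within $X$, some set $U\subseteq\mathcal N$ has more supply than the sum of $X$ over its leaving arcs. Let $S$ be the set of leaving arcs with $X_e<1$. Replace $X_e$ by $\min\{1,(1+1/a_e)X_e\}$ for $e\in S$, and repeat.

Let $n$ be the supply of $U$ minus the number of leaving arcs outside $S$. The update raises $\|X\|$ by at most $\sum_{e\in S}X_e<n$. A fixed optimal integer flow for $s^K$ uses at least $n$ arcs of $S$. Since arc $e$ is updated at most $La_e$ times, the total increase is at most $L\cdot\mathrm{OPT}(s^K)$. **Q.E.D.**

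**Random Routing**

Let $x$ be a fractional flow routing an integer supply $s$, and let $B=\|x\|$. The following procedure, in the spirit of [GKK13], builds an integer flow $y$ routing $s$. It starts with $y=0$ and performs one iteration for each $u=|s|,|s|-1,\dots,1$. At the start of iteration $u$, the flow $y$ routes an integer vector $b\le s$ with $|s-b|=u$.

*Typical Iteration of the Random Routing Procedure*

**Step 1 (Decompose):** Decompose $x-y$ conformally. Its paths end at the sink and have total weight $u$. Define the *charge* of a path as the total cost of its forward arcs.

**Step 2 (Select):** Discard the paths of charge greater than $2B/u$. Choose one of the others with probability proportional to its weight.

**Step 3 (Augment):** Augment $y$ by one unit along the chosen path.

The augmentation is possible because $y_e=0$ on forward arcs and $y_e=1$ on backward arcs. The paths on which $e$ is forward have total weight at most $x_e$. Hence the weighted sum of the charges is at most $B$, and weight at least $u/2$ survives Step 2. Thus:

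(a) The path of iteration $u$ has charge at most $2B/u$.

(b) Given the past, arc $e$ is forward on that path with probability at most $2x_e/u$.

Note also that $\sum_{u=1}^m2/u\le L$.

The paths will be drawn afresh many times, so their artificial supplies will not telescope as in Proposition 2. The next proposition lets us replace them by a fixed vector. Its proof is a randomized rounding argument [RaT87], using the following consequence of Freedman's inequality [Fre75]. If $Y_l\in[0,\sigma]$ are adapted random variables with $\sum_lE[Y_l\mid\text{past}]\le\rho$ always, then for $0<\theta\le1$,

$$P\Big(\sum_l\big(Y_l-E[Y_l\mid\text{past}]\big)\ge\theta\rho\Big)\le\exp\Big(-\frac{\theta^2\rho}{3\sigma}\Big).\tag{10}$$

**Proposition 4:** Let $s\ge0$ be an integer vector, let $z\ge0$, and let $2\le\gamma\le m$. Let $\zeta_1,\zeta_2,\dots$ be a finite adapted sequence of nonnegative vectors that always satisfy

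$$|\zeta_l|\le\frac1{3L\gamma^2},\qquad\sum_lE[\zeta_l\mid\text{past}]\le z,\qquad D\sum_l|\zeta_l|\le Z,$$

where $Z\ge D|z|$. Put $\bar z=z+\sum_l(\zeta_l-E[\zeta_l\mid\text{past}])$. Then $\bar z\ge\sum_l\zeta_l$ and

$$V_D(s+z)\le E[V_D(s+\bar z)]\le V_D(s+z)+4Z/\gamma .$$

**Proof:** We have $\bar z\ge\sum_l\zeta_l$, $E[\bar z]=z$, and $D|\bar z|\le2Z$. The lower bound follows from the convexity of $V_D$.

For the upper bound, regard abandoned flow as flow on uncapacitated arcs $(i,0)$ of cost $D$. The extended network has at most $3m$ arcs. In it, take an integer optimal flow $x^0$ for $s$ and an optimal flow $x^1$ for $s+z$. Decompose $x^1-x^0$ conformally and drop the cycles, which have nonnegative cost since $x^0$ is optimal. What remains can be written as $\sum_iz_i\xi^i$, where $\xi^i$ is a convex combination of simple paths from $i$ to the sink. Nodes with $z_i=0$ may be ignored, since $\bar z_i=0$ almost surely for them. If $\kappa_i$ is the signed cost of $\xi^i$, then

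$$V_D(s)+\kappa\cdot z\le V_D(s+z).$$

Also $\kappa_i\ge0$, because $V_D$ is nondecreasing.

Consider an arc $e$ used by these paths. They all use it in the same direction. Its residual capacity $\rho_e$ with respect to $x^0$ in that direction is a positive integer or infinite, and $\sum_iz_i|\xi_e^i|\le\rho_e$. If $\rho_e$ is finite, apply (10) to $Y_l=\sum_i(\zeta_l)_i|\xi^i_e|$ with $\theta=1/\gamma$. It shows that

$$\sum_i\bar z_i|\xi_e^i|\le(1+1/\gamma)\rho_e$$

except with probability $e^{-L}$. These inequalities therefore hold for all arcs except with probability $3me^{-L}\le1/\gamma$.

When they hold, we can send $\gamma\bar z/(\gamma+1)$ along the $\xi^i$ and abandon the rest, so

$$V_D(s+\bar z)\le V_D(s)+\kappa\cdot\bar z+2Z/\gamma .$$

In every case, abandoning all of $\bar z$ gives the same bound with $2Z$ in place of $2Z/\gamma$. Taking expectations completes the proof. **Q.E.D.**

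**Reservations at Checkpoints**

Let $2\le\gamma\le m$, and let $0=s^0\le\dots\le s^\gamma$ be feasible integer supply vectors, which we call *checkpoints*. Run the algorithm of Proposition 3 on them. At checkpoint $k<\gamma$, let $x$ be a cheapest flow $x\le X$ routing $s^k$. Make

$$\Lambda=48L^2\gamma^3$$

independent runs of the random routing procedure on $x$. Let $H_k$ be the set of arcs that are forward on some chosen path. It can be computed before $s^{k+1}$ is known.

**Proposition 5:** Let $C_k$ be the optimal cost of routing $s^{k+1}$ when the arcs of $H_k$ are given cost zero. Then

$$\sum_{k<\gamma}a(H_k)=O(\gamma^4L^4)\,\mathrm{OPT}(s^\gamma),\qquad\sum_{k<\gamma}E[C_k]=O(L^4)\,\mathrm{OPT}(s^\gamma).$$

The important point is that the second bound does not grow with $\gamma$.

**Proof:** If $\mathrm{OPT}(s^\gamma)=0$, all charges and all $C_k$ are zero. Assume that it is at least 1. Let $X$ now denote the final vector of Proposition 3. It does not depend on the random choices, and $\|X\|=O(L)\mathrm{OPT}(s^\gamma)$. By (a), $a(H_k)\le\Lambda L\|X\|$, which gives the first bound.

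Fix $k$. Put $d=s^{k+1}-s^k$ and $B=\|x\|\le\|X\|$. Call iteration $u$ of a run *$D$-short* if $u>B/(\gamma D)$. These iterations form an initial segment of the run. Their paths have charge at most $2\gamma D$, and they leave at most $B/(\gamma D)$ units unrouted.

Let $w^D_e$ be the fraction of runs in which $e$ is forward in some $D$-short iteration. Let $b^D$ be the average over the runs of the supply routed by the $D$-short iterations. Both vectors are nondecreasing in $D$. The average of the corresponding flows lies in $[0,w^D]$ and routes $b^D$, and

$$b^D\le s^k,\qquad |s^k-b^D|\le B/(\gamma D).\tag{11}$$

Put $z^D=z_D(LX)$ and $Z=8L^2\|X\|$. For each $D$-short iteration of each run, let $\zeta_l=z_D(1_P)/\Lambda$, where $P$ is the set of forward arcs of its path. Then

$$|\zeta_l|\le\frac{16L\gamma}{\Lambda}=\frac1{3L\gamma^2},$$

and the other hypotheses of Proposition 4 hold for $z=z^D$ by (a) and (b). The resulting vector $\bar z^D$ satisfies $\bar z^D\ge z_D(w^D)$. Define

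$$J_D=V_D(s^{k+1}+\bar z^D)-V_D(s^k+\bar z^D).$$

Using the upper bound of Proposition 4 at $s^{k+1}$ and the lower bound at $s^k$, we obtain

$$E[J_D]\le V_D(s^{k+1}+z^D)-V_D(s^k+z^D)+4Z/\gamma.\tag{12}$$

Let $\Gamma(D)$ be the value $G_D(b^D+d)$ for the box $[0,w^D]$. We pass from $\Gamma(D)$ to $\Gamma(2D)$ in three steps. Doubling the penalty adds at most $2J_D+4/m^2$, by Proposition 1. Enlarging the box adds nothing. Abandoning the additional supply $b^{2D}-b^D$ adds at most $2B/\gamma$, by (11). Hence

$$\Gamma(2D)\le\Gamma(D)+2J_D+4/m^2+2\|X\|/\gamma .\tag{13}$$

At the smallest penalty, $\Gamma(2^{-L})\le2^{-L}|d|$. For $D=2^L$ every iteration is $D$-short, so $b^D=s^k$. Since $w^D$ vanishes outside $H_k$, (7) gives $C_k\le\Gamma(2^L)$.

Sum (13) over $D\in\mathcal D$ and over $k$, and use (12). The vectors $z^D$ do not depend on $k$, so the terms involving $V_D$ telescope. By (6),

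$$\sum_kE[C_k]\le1+2L\big(2\,\mathrm{OPT}(s^\gamma)+10Z+2\|X\|+1\big)=O(L^4)\,\mathrm{OPT}(s^\gamma).$$

**Q.E.D.**

**The Recursion**

The reservation algorithm of depth $\nu$ serves up to $\gamma^\nu$ rounds. At depth 0 it reserves the arcs of an optimal integer flow. At depth $\nu\ge1$ it divides the rounds into $\gamma$ blocks of $\gamma^{\nu-1}$ rounds, and takes the supplies at the block boundaries as checkpoints. At checkpoint $k$ it reserves $H_k$. It then serves the next block by an independent copy of the algorithm of depth $\nu-1$, for which the arcs of $H_k$ have cost zero.

The algorithm's own checkpoint computations always use its own, unchanged costs. In the analysis, a sequence that ends early is padded with repetitions of its last vector.

**Proposition 6:** For any $\nu\ge1$ and $2\le K\le m$, the reservation problem with $K$ rounds can be solved with expected cost at most $K^{4/\nu}L^{O(\nu)}\,\mathrm{OPT}(s^K)$.

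**Proof:** Take $\gamma=\lceil K^{1/\nu}\rceil$, and let $\alpha_j$ be the factor achieved at depth $j$. Given $H_k$, the copy that serves the next block faces a fixed normalized problem with optimal cost $C_k$. Proposition 5 therefore gives, for an absolute constant $c\ge1$,

$$\alpha_0=1,\qquad\alpha_j\le c\gamma^4L^4+cL^4\alpha_{j-1}.$$

By induction, $\alpha_\nu\le\gamma^4(2cL^4)^\nu$. **Q.E.D.**

## 4. THE FLOW ALGORITHM

A small reservation cost does not by itself bound $R$, since a reserved arc may change its flow many times. We control this with Proposition 2 and a second recursion.

The *residual network* of an integer flow $x$ is obtained by reversing each arc with $x_e=1$. A reversed arc keeps the cost $+a_e$, so the network remains normalized. Suppose that $x$ routes $s$. Then $y_e=|x'_e-x_e|$ defines a bijection between flows $x'$ routing $s'$ and residual flows $y$ routing $s'-s$. It preserves integrality and distances. The optimal cost of the residual problem is $\mathrm{dist}(x,s')$.

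The flow algorithm of depth 0 serves one round with an optimal integer flow. The algorithm of depth $j\ge1$ divides its $\gamma^j$ rounds into $\gamma$ blocks. It runs one copy of the reservation algorithm on the checkpoint supplies $\tilde s^0=0,\tilde s^1,\dots$, and treats each block as follows.

*Typical Block of the Flow Algorithm*

**Step 1 (Reserve):** Give the current checkpoint supply $\tilde s^k$ to the reservation algorithm.

**Step 2 (Reset):** Choose an integer flow $\tilde x^k$ that routes $\tilde s^k$ on the reserved arcs, with $\tilde x^0=0$.

**Step 3 (Recur):** Route the arrivals of the block in the residual network of $\tilde x^k$, using an independent copy of the algorithm of depth $j-1$. Output the corresponding flows.

**Proposition 7:** On a normalized network, for any fixed feasible arrival sequence, the flow algorithm with suitable parameters satisfies $E[R]\le\beta\cdot\mathrm{OPT}(s^T)$, where

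$$\beta=\exp\Big(O\big((\log m)^{2/3}(\log\log m)^{1/3}\big)\Big).$$

**Proof:** There are at most $m$ arrivals. Take $\gamma=\lceil m^{1/\nu}\rceil$ and depth $\nu$. In Step 1 use Proposition 6 with $K=\gamma$ and the same $\nu$, obtaining a factor $\alpha=\gamma^{4/\nu}L^{O(\nu)}$.

Let $\beta_j$ be the factor achieved at depth $j$. Let $H$ be the final reserved set, and let $R_k$ be the rerouting cost of the copy used in block $k$. Returning to $\tilde x^k$ at the end of that block costs at most $R_k$, and moving from $\tilde x^k$ to $\tilde x^{k+1}$ costs at most $a(H)$. By the triangle inequality,

$$R\le\gamma\,a(H)+2\sum_kR_k .$$

Moreover, $E[R_k\mid\tilde x^k]\le\beta_{j-1}\,\mathrm{dist}(\tilde x^k,\tilde s^{k+1})$. Proposition 2 applies to every outcome of the random choices. Hence, for an absolute constant $c\ge1$,

$$\beta_0=1,\qquad\beta_j\le\gamma\alpha+cL^2\alpha\,\beta_{j-1}.$$

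It follows that $\beta_\nu\le\gamma(2cL^2\alpha)^\nu\le m^{5/\nu}L^{O(\nu^2)}$. Choose $\nu=\lceil(\log m/\log L)^{1/3}\rceil$. **Q.E.D.**

**$\epsilon$-Perturbed Lengths**

We now allow arbitrary nonnegative real costs and enforce near-optimality. As in [Ber92], the arc lengths will be perturbed reduced costs. The perturbation is proportional to the arc cost, as in [Rag16].

Replace each arc by $c_e$ parallel arcs of capacity 1, and set $\epsilon=\delta/(16\beta)$. As long as $\mathrm{OPT}(s^t)=0$, output any integer flow of cost zero. Afterwards, operate in phases.

A phase that starts at time $t_0$ first outputs an optimal integer flow $x^{t_0}$, of cost $B>0$. Let $p$ be an optimal price vector; as in Section 2, we may take $p\ge0$. Put $r_e=|a_e-\tau_e(p)|$. Let $x$ be any flow routing $s^t$, $t\ge t_0$, and let $y$ be the corresponding flow in the residual network of $x^{t_0}$. Complementary slackness gives

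$$\|x\|=B+p\cdot(s^t-s^{t_0})+r\cdot y.\tag{14}$$

Give the residual arcs the lengths

$$\ell_e=r_e+\epsilon a_e.$$

Delete the arcs with $\ell_e>4\epsilon B$, and give the others the costs $\lceil m\ell_e/(4\epsilon B)\rceil$. This network is normalized. Serve the subsequent arrivals in it with a fresh copy of the flow algorithm. A new phase starts at the first time $t$ at which one of the following occurs:

(i) $\mathrm{OPT}(s^t)>(1+\epsilon)B$.

(ii) Condition (i) fails, but serving the arrival would raise the copy's rerouting cost, in its own costs, above $4\beta m$.

**Proposition 8:** Consider any directed network with nonnegative costs and integer capacities of total at most $m$, any $\delta\in(0,1]$, and any feasible arrival sequence fixed in advance. The algorithm maintains integer flows $x^t$ routing $s^t$ with $\|x^t\|\le(1+\delta)\mathrm{OPT}(s^t)$ on every run. Its expected rerouting cost is $O(\beta^2/\delta)\,\mathrm{OPT}(s^T)$, and so satisfies (3).

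**Proof:** Consider a phase and a time $t\ge t_0$ with $\mathrm{OPT}(s^t)\le(1+\epsilon)B$. Let $y^*$ correspond to an optimal integer flow for $s^t$. By (14) and $p\ge0$, we have $r\cdot y^*\le\epsilon B$. Also $\|y^*\|\le(2+\epsilon)B$, so $\ell\cdot y^*\le4\epsilon B$. Thus $y^*$ uses no deleted arc, and its rounded cost is at most $2m$.

Given the start of the phase, the arrivals that precede (i) form a fixed sequence. We have just shown that it is feasible for the copy, with optimal cost at most $2m$. By Proposition 7 and Markov's inequality, the phase ends through (ii) with conditional probability at most $1/2$.

On every run, the rerouting cost within the phase, measured by $\ell$, is at most

$$\frac{4\epsilon B}{m}\cdot4\beta m=\delta B.$$

In particular $r\cdot y\le\delta B$ throughout the phase. Comparing (14) for $y$ and $y^*$ gives

$$\|x^t\|\le\mathrm{OPT}(s^t)+\delta B\le(1+\delta)\mathrm{OPT}(s^t).$$

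Since $\ell\ge\epsilon a$, the true rerouting cost within the phase is at most $\delta B/\epsilon=16\beta B$. The initial move to $x^{t_0}$ costs at most $\|x^{t_0-1}\|+B\le3B$.

For $k\ge0$, call the phase *of class $k$* if

$$(1+\epsilon)^{-k-1}<B/\mathrm{OPT}(s^T)\le(1+\epsilon)^{-k}.$$

A phase that does not end through (ii) is the last of its class. Each class therefore has at most 2 phases in expectation, and

$$E[R]\le2(16\beta+3)\sum_{k\ge0}(1+\epsilon)^{-k}\,\mathrm{OPT}(s^T)=O(\beta^2/\delta)\,\mathrm{OPT}(s^T).$$

**Q.E.D.**

## 5. VARIATIONS AND IMPLEMENTATION

**One Augmentation per Arrival**

The difference $x^t-x^{t-1}$ may contain cycles. If only augmentations are allowed, run the algorithm in the background and maintain a second integer flow $\hat x$, initially zero. At arrival $t$, the vector $x^t-\hat x$ routes exactly the new unit. Augment $\hat x$ by one unit along a path of its conformal decomposition.

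This lowers $\|x^t-\hat x\|$ by the length of the path, while the moves of the background algorithm raise that distance by at most $R$ in total. The expected total length of the augmenting paths therefore satisfies (3). The flow $\hat x$ need not be within a factor $1+\delta$ of optimal.

**Arriving Nodes and Assignment Problems**

An arrival may also be a new node with outgoing arcs only, as in [KLS23], provided that $m$ bounds the final total capacity. Before its arrival such a node carries no flow, in the original network or in any residual network, so the algorithm never needs its arcs. In the phases of Section 4 it is given price zero, which preserves complementary slackness because $p\ge0$. The proofs then apply to the final network.

In particular, suppose that persons arrive in an order fixed in advance and must be assigned to $n$ objects. The costs are arbitrary nonnegative numbers, and pairs may be forbidden as long as a complete assignment exists. We can take $m=O(n^2)$. The algorithm keeps a $(1+\delta)$-optimal assignment, and the expected total cost of all pairs that it ever forms is $n^{o(1)}/\delta$ times the final optimum.

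**Computation and Limitations**

Only minimum cuts, minimum cost flows, and path decompositions are computed. Proposition 3 makes $O(m^2L)$ updates, each checkpoint makes $\Lambda=O(m^3L^2)$ runs, and each arrival triggers $O(\nu^2)$ checkpoints. For rational data the expected running time is therefore polynomial in $m$ and the input length. We make no claim of practical efficiency.

The example of Section 1 shows that randomization is necessary, and that (3) fails if the arrivals may depend on the current flow. It remains open whether the factor $m^{o(1)}$ can be made polylogarithmic. In our proof the superpolylogarithmic loss comes from the two recursions.
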